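# Forecasting the Cross-Entropy of n-gram Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-one-out estimation measures a language model on the data at hand. Here we ask how good the model would be with much more data. We consider n-gram models of fixed order with fixed smoothing parameters, including Jelinek-Mercer, Witten-Bell and modified Kneser-Ney. The data are $m$ independent documents from an arbitrary source over a vocabulary $V$, each containing at most a small power of $m$ possibly overlapping n-grams. For $1\le T\le\ln m$ we forecast the expected cross-entropy after training on $Tm$ documents, with error $O(m^{-c/T}\ln(m|V|))$. The error is therefore $o(\ln(m|V|))$ whenever $T=o(\ln m)$. This range is optimal in the worst case for every such model of order at least two, provided $|V|\ge m^3$. We also prove that the learning curves of these models, at Poisson sample sizes, are analytic in a fixed sector. Hence a power law that holds accurately over one doubling of the data cannot fail abruptly afterward.

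## 1 INTRODUCTION

How much would a learner gain from reading ten times as much text? In language modeling this is usually answered by training on small corpora, fitting a curve to the measured cross-entropies, and extending it (Kaplan et al. 2020). In simple models the shape of the curve can be derived from an assumption such as Zipf's law (Hutter 2021). But that assumption concerns rare events, most of which are absent from the data. We would like to know what the corpus itself can tell us.

McAllester and Schapire (2003) proposed the Good-Turing estimator as a prototype for a theory of models that memorize their training data. They hoped that what is known about the missing mass would carry over to the cross-entropy of a complete n-gram model. Their concern was measurement at the present sample size. The missing mass has a stronger property, since it can also be predicted at larger sample sizes. We show that this stronger property carries over.

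The second section defines the problem and shows that a simple learner based on Occam's razor cannot be forecast even at a constant multiple of the sample size. The third section defines the n-gram models we study.

The fourth section reviews earlier work and states the results. For a fixed order, fixed smoothing parameters and independent documents of moderate length, forecasts remain informative until the corpus has grown by a logarithmic factor. The fifth section gives the analysis. Its main step replaces the n-gram loss, which can depend on the entire corpus, by a random quantity with almost the same mean that reads only a few documents. A final section applies the forecast to the choice of a smoothing method.

## 2 LEARNING CURVES IN GENERAL

Let $V$ be a finite vocabulary. A *document* is a nonempty list of at most $H$ n-grams over $V$, which we call its *tokens*. Documents are drawn independently from an unknown distribution $P$. We assume nothing about the dependence within a document. Its tokens may, for example, be the overlapping windows of a passage. The case $H=1$ is that of independently sampled n-grams.

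A learner maps a sample $S$ of documents to a model $Q_S$. For a token $x$, let $Q_S(x)$ be the probability given to its last word in the context of the others. The loss on a document $z$, and the *learning curve*, are

$$\ell(S,z)=\frac1{|z|}\sum_{x\in z}\ln\frac1{Q_S(x)},\qquad L(N)=\mathrm E_{S\sim P^N,\;z\sim P}\,[\ell(S,z)].$$

When documents have equal length, $L(N)$ is the expected cross-entropy per word. A *forecast* is an estimate of $L(N)$ computed from $m\le N$ documents. We always write $T=N/m$.

Forecasting is impossible in general, even for learners that are well understood.

**Proposition 1** *There is a constant $T_0$ such that for every $m$ the following holds, with $|V|=100m$ and $H=1$, for a learner minimizing training loss over a class of at most $2^{|V|}$ bigram models. If $T\ge T_0$, then every forecast errs by at least $1/6$, with probability at least $1/3$, for some $P$.*

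**Proof:** Let $\sigma$ range over the assignments of signs to words that have sum zero. Take the models $Q_\sigma(v|u)=(1+\sigma_u\sigma_v/2)/|V|$. Under the uniform distribution $P_0$ on bigrams we have $L(N)\ge\ln|V|$. Under $P_\sigma(u,v)=(1+\sigma_u\sigma_v)/|V|^2$, Hoeffding's inequality and the union bound give

$$L(N)\le\ln|V|-\ln(3/2)+O(\sqrt{|V|/N})\le\ln|V|-1/3.$$

For independent uniform $\sigma,\sigma'$, the overlap $o=\langle\sigma,\sigma'\rangle/|V|$ is the mean of $|V|/2$ signs drawn without replacement. So $\Pr[o^2>s]\le2e^{-25ms}$. The $\chi^2$ divergence of $\mathrm E_\sigma[P_\sigma^m]$ from $P_0^m$ is then $\mathrm E[(1+o^2)^m]-1\le1/12$, and their total variation distance is less than $0.15$. A forecast better than stated would distinguish them too well. □

This is the usual second moment argument for hidden classes (compare Mossel, Neeman and Sly 2015). The regularity is invisible in $m$ examples and learned from $T_0m$ examples. We will see that n-gram models admit no such surprise.

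## 3 n-GRAM MODELS

At level $j\in\{1,\dots,n\}$, the *gram* $g=hw$ of a token consists of its last $j$ words. Here $w$ is the last word and $h$ is the *context*. The *raw count* of $g$ is the number of tokens of $S$ ending in $g$. For $j<n$, its *continuation count* is the number of distinct words $v$ such that some token ends in $vg$. Each level uses one of these two counts, written $a(g)$. Level $n$ uses raw counts.

Each gram has two functions $\alpha_g$ and $\beta_g$, chosen before seeing the data and vanishing at zero. They give the weight that the gram keeps and the weight that it passes to the level below. Define the *statistics*

$$A(g)=\alpha_g(a(g)),\qquad B(h)=\sum_w\beta_{hw}(a(hw)),\qquad Z(h)=B(h)+\sum_wA(hw).$$

For a given token, write $A_j,B_j,Z_j$ for its statistics at level $j$. The model is $Q_S=Q_n$, where

$$Q_0=\frac1{|V|},\qquad Q_j=\frac{A_j+B_jQ_{j-1}}{Z_j},\tag{1}$$

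and $Q_j=Q_{j-1}$ if $Z_j=0$. Each $Q_j$ sums to one over the last word.

Fix an integer $\kappa\ge2$. A function $\alpha$ has *linear type* if $a/\kappa\le\alpha(a)\le\kappa a$ for $a\ge1$ and $\alpha$ is affine on $a\ge\kappa$. It has *bounded type* if $1/\kappa\le\alpha(a)\le\kappa$ for $a\ge1$ and it is constant on $a\ge\kappa$. We call (1) a *regular smoother* if the following conditions hold.

1. All $\alpha_g$ and $\alpha_g+\beta_g$ have linear type.
2. At each level, either all $\beta_g$ have linear type or all have bounded type.
3. If level $j$ uses continuation counts, then the $\beta_g$ at level $j+1$ have bounded type.

The following methods, surveyed by Chen and Goodman (1998), are regular for a suitable $\kappa$. The formulas are for $a\ge1$, and the discounts satisfy $0<D<1$ and $0<D_i<i$.

| Method | $\alpha(a)$ | $\beta(a)$ | Counts below level $n$ |
|---|---|---|---|
| Jelinek-Mercer | $\lambda_ha$ | $(1-\lambda_h)a$ | raw |
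| Witten-Bell | $a$ | $1$ | raw |
| Absolute discounting | $a-D$ | $D$ | raw |
| Interpolated Kneser-Ney | $a-D$ | $D$ | continuation |
| Modified Kneser-Ney | $a-D_{\min(a,3)}$ | $D_{\min(a,3)}$ | continuation |

In the first row every context may have its own $\lambda_h\in[1/\kappa,1-1/\kappa]$. Taking $\alpha(a)=a$, $\beta(1)=1$ and $\beta(a)=1/\kappa$ for $a\ge2$ gives a regularized form of Good-Turing interpolation, in which the weight of the lower level is driven by the number of singletons.

From now on $c$ and $C$ denote positive constants that depend only on $n$ and $\kappa$. Their values may change between occurrences.

## 4 FROM GOOD-TURING TO FORECASTING

Good and Toulmin (1956) extended the Good-Turing estimator to predict the number of new species in a sample enlarged by a factor $T\le2$. Efron and Thisted (1976) damped their series to go further. Orlitsky, Suresh and Wu (2016) and Valiant and Valiant (2016) proved that $T$ can be logarithmic in $m$, and the former showed this to be optimal. Polyanskiy and Wu (2019) found the optimal error for species, which is $m^{-\min(1/T,1/2)}$ up to logarithmic factors. Hao and Li (2020) treated species that occur several times.

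In all of this work the target is a sum over species, with each term governed by the frequency of one species. The logarithm of (1) has no such decomposition. It couples overlapping statistics at $n$ levels. Moreover, one new document can double a count of distinct words that enters a large fraction of all predictions.

For cross-entropy, Drukh and Mansour (2005) analyzed leave-one-out estimation for unigram models. Feldman et al. (2026) study it for general data-dependent events. Both concern the present sample size. We know of no earlier distribution-free forecast for a smoothed model of order two or more. Our main result is the following.

**Theorem 2** *For every regular smoother, every $m\ge3$, $H\le m^c$ and $1\le T\le\ln m$, there is a forecast $\hat L$ such that for every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\hat L-L(Tm)|\le C\ln(m|V|)\left(m^{-c/T}+m^{-1/3}\sqrt{\ln\tfrac2\delta}\right).$$

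The vocabulary enters only through the scale of the loss. The theorem therefore applies when most n-grams of the larger corpus, or even most of its words, have not been seen. The dependence on $T$ has the correct form.

**Theorem 3** *Let $n\ge2$, $H=1$, $|V|\ge m^3$ and $C\le T\le m$. For every regular smoother and every forecast there is a $P$ such that, with probability at least $1/3$,*

$$|\hat L-L(Tm)|\ge c\,m^{-C/T}\ln|V|-C.$$

Theorem 3 is a reduction to the missing mass and is proved in Appendix C. To compare the bounds, take $n\ge2$, $H=1$ and $m^3\le|V|\le m^{O(1)}$. Then worst-case error $o(\ln|V|)$ is attainable exactly when $T=o(\ln m)$. Error tending to zero is attainable when $T\le c\ln m/\ln\ln m$, and the worst-case error is unbounded when $T\ge C\ln m/\ln\ln m$.

The forecast of Theorem 2 uses the documents themselves. Our last theorem concerns the practice of extending the curve alone. Let $\mathcal L(t)$ be the mean of $L(N)$ when $N$ is Poisson with mean $t$, and put

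$$\Lambda(t)=\ln\big(2|V|H(1+t)\big).$$

**Theorem 4** *For every regular smoother and all $V$, $H$ and $P$, the curve $\mathcal L$ extends analytically to the sector $|\arg t|<c$, where $|\mathcal L(t)|\le C\Lambda(|t|)$.*

*Moreover, let $\psi(t)=b_0+b_1(t/m)^{-\eta}$ with $|b_0|,|b_1|\le\Lambda(m)$ and $0\le\eta\le1$. If $|\mathcal L-\psi|\le\epsilon\Lambda(m)$ on $[m/2,m]$, with $\epsilon\le1$, then for all $T\ge1$*

$$|\mathcal L(Tm)-\psi(Tm)|\le C\Lambda(Tm)\,\epsilon^{\,c/T^C}.$$

## 5 AN ANALYSIS OF THE FORECAST

We give the documents distinct indices, so that samples can be treated as sets. A *query* to $S$ names an ordered list of documents. It returns the first of them that belongs to $S$, or reports that none does.

A *$k$-query rule* is a real function $f_\omega(S,z)$, with a random seed $\omega$, having the following property. For each $\omega$, each $z$ and each finite pool $E$ of documents, the map $S\mapsto f_\omega(S,z)$ on subsets of $E$ can be computed with at most $k$ adaptive queries. We also require that $\mathrm E_\omega[f_\omega]$ not depend on the indexing. The curves $L_f$ and $\mathcal L_f$ are defined with $\mathrm E_\omega[f_\omega]$ in place of $\ell$. For an additional document $y$, define

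$$\mathrm{load}(S,y)=\sum_{z\in S}\mathrm E_\omega\big|f_\omega((S\setminus z)\cup y,\,z)-f_\omega(S\setminus z,\,z)\big|.$$

This is the total effect of $y$ on the terms of the leave-one-out estimate. We prove two lemmas.

**Lemma 5** *Let $N=Tm\ge m$, $\gamma\ge1$ and $b>0$. Let $f$ be a $k$-query rule that always satisfies $\mathrm E_\omega|f_\omega(S,z)|\le1+|S|/N$ and $\mathrm{load}(S,y)\le\gamma(1+|S|/N)$. There is an estimate $\hat L_f$, computed from $m$ documents, such that for every $P$ and $\delta$, with probability at least $1-\delta$,*

$$|\hat L_f-L_f(N)|\le C\left(4^ke^{-b/(4T)}+\gamma e^b\sqrt{\frac{\ln(2/\delta)}m}\right).$$

**Lemma 6** *For every regular smoother and every $R\ge1$ there is a $k$-query rule with $k\le CR$ such that, for all $S$, $z$ and $y$,*

$$|\mathrm E_\omega[f_\omega(S,z)]-\ell(S,z)|\le Ce^{-R}\Lambda(|S|),\tag{2}$$

$$\mathrm E_\omega|f_\omega(S,z)|\le e^{CR}\Lambda(|S|),\tag{3}$$

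$$\mathrm{load}(S,y)\le e^{CR}H^C\Lambda(|S|).\tag{4}$$

**Proof of Theorem 2:** We have $\Lambda(|S|)\le\Lambda(N)(1+|S|/N)$. So the rule of Lemma 6, divided by $e^{CR}\Lambda(N)$, satisfies the hypotheses of Lemma 5 with $\gamma=H^C$. Take $b=(\ln m)/12$ and scale the estimate back. By (2), its error as a forecast of $L(N)$ is at most

$$C\Lambda(N)\left(e^{-R}+e^{CR}m^{-1/(48T)}+e^{CR}H^Cm^{-5/12}\sqrt{\ln\tfrac2\delta}\right).$$

Take $R=1+c_1(\ln m)/T$, with $c_1$ so small that $e^{CR}$ is at most a constant times $m^{1/(96T)}$. Take $c$ so small that $H^C\le m^{1/24}$. The theorem follows because $\Lambda(N)\le C\ln(m|V|)$. □

To prove Lemma 5 we study random thinning. For a function $f$ on the subsets of a pool $E$, let

$$\Phi_E[f](p)=\sum_{S\subseteq E}p^{|S|}(1-p)^{|E\setminus S|}f(S).$$

For $p\in[0,1]$ this is the mean of $f$ when each document is kept with probability $p$. We need it for complex $p$. The next lemma is a complex form of the sampling argument of Clarkson and Shor (1989).

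**Lemma 7** *Let $|1-p|<1$, $q=1-|1-p|$ and $\rho=|p|/q$. If $f$ is computed by $k$ queries, then*

$$|\Phi_E[f](p)|\le\rho^k\,\Phi_E[\,|f|\,](q).\tag{5}$$

*If a $k$-query rule has $\mathrm E_\omega|f_\omega(S,z)|\le M(|S|)$, with $M$ concave and increasing, then $\mathcal L_f$ extends analytically to $\operatorname{Re}t>0$, and*

$$|\mathcal L_f(t)|\le(|t|/\operatorname{Re}t)^k\,M(|t|).\tag{6}$$

**Proof:** A sequence of answers says exactly that a set $U$ of at most $k$ documents is present and that a disjoint set $U'$ is absent. It contributes $p^{|U|}(1-p)^{|U'|}$ times the corresponding value of $f$. Since $|1-p|=1-q$ and $\rho\ge1$, we get (5).

Now let $E$ be a sample whose size is Poisson with mean $\lambda$. By (5), the expectation of $\Phi_E[f_\omega(\cdot,z)](t/\lambda)$ is analytic on $|\lambda-t|<\lambda$. It equals $\mathcal L_f(t)$ for $0<t<\lambda$. By Jensen's inequality its modulus is at most $\big(|t|/(\lambda-|\lambda-t|)\big)^kM(|t|)$. These extensions agree with one another, and letting $\lambda\to\infty$ gives (6). □

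**Proof of Lemma 5:** Draw a Poisson variable $M$ with mean $m/2$. If $M<m$, choose a document $z$ uniformly from the observed sample, and choose a pool $E$ of $M$ other documents uniformly. Define the polynomial

$$\hat\Phi(p)=\sum_jd_jp^j=\mathrm E\big[\mathbf 1\{M<m\}\,\Phi_E[f_\omega(\cdot,z)](p)\ \big|\ \text{sample}\big].$$

Our estimate is

$$\hat L_f=\sum_jd_j\,(2T)^j\,\Pr\big[\mathrm{Poisson}(b/(2T))\ge j+2k+3\big].$$

Put $s_0=1/(2T)$. For a function $F$, define the integral, in the manner of Carleman's continuation formula,

$$I[F]=\frac1{2\pi i}\int_{\operatorname{Re}s=1}F(1/s)\left(\frac{s_0}s\right)^{2k+3}\frac{e^{b(s-s_0)}}{s-s_0}\,ds.$$

The inverse Laplace transform of $s^{-a}/(s-s_0)$ at $b$ is $e^{bs_0}s_0^{-a}\Pr[\mathrm{Poisson}(bs_0)\ge a]$. Hence $\hat L_f=I[\hat\Phi]$. On the line of integration, $p=1/s$ satisfies $|1-p|<1$ and $\rho=|s|+|s-1|\le2|s|$. Since $s_0\le1/2$,

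$$|F|\le\epsilon\rho^{2k+1}\text{ on this line}\quad\Longrightarrow\quad|I[F]|\le\epsilon e^b.\tag{7}$$

We first bound the fluctuation. Fix a document $y$ of the sample. It is the test document with probability at most $1/m$, so by (5) this case contributes at most $2\rho^k/m$ to $\hat\Phi(p)$. If $y\in E$, then

$$\Phi_E[f]=\Phi_{E\setminus y}[f]+p\,\Phi_{E\setminus y}[f(\cdot\cup y)-f].$$

Only the second term involves $y$, and the difference in it is computed by $2k$ queries. Let $E_q$ keep each member of $E$ with probability $q$. By (5), the contribution of the second term has modulus at most

$$\rho^{2k+1}\,\mathrm E\big[\mathbf 1\{M<m,\ y\in E_q\}\,|f_\omega(E_q,z)-f_\omega(E_q\setminus y,z)|\big].$$

Given $|E_q|=j$, the event $y\in E_q$ has probability $j/m$. On that event, $z$ is uniform in the $j$-element set $(E_q\setminus y)\cup z$, so the absolute difference has mean at most $2\gamma/j$. The contribution is thus at most $2\gamma\rho^{2k+1}/m$. By (7), replacing $y$ changes $\hat L_f$ by at most $8\gamma e^b/m$. McDiarmid's (1989) inequality gives, with probability at least $1-\delta$,

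$$|\hat L_f-\mathrm E[\hat L_f]|\le8\gamma e^b\sqrt{\ln(2/\delta)/(2m)}.$$

We next bound the bias. By (5), $\mathrm E[\hat\Phi(p)]$ differs from $F(p)=\mathcal L_f(mp/2)$ by at most

$$\rho^k\,\mathrm E[\mathbf 1\{M\ge m\}(1+M/N)]\le C\rho^k/m.$$

So $|\mathrm E[\hat L_f]-I[F]|\le Ce^b/m$. By (6) we have $|F(1/s)|\le3(|s|/\operatorname{Re}s)^k$ for $\operatorname{Re}s\ge s_0/2$. We may therefore move the line of integration to $\operatorname{Re}s=s_0/2$. The residue at $s_0$ is $\mathcal L_f(N)$. On the new line the integrand has modulus at most $3\cdot4^{k+1}e^{-bs_0/2}s_0/|s|^2$. This gives

$$|I[F]-\mathcal L_f(N)|\le3\cdot4^{k+1}e^{-b/(4T)}.$$

Finally, averaging the load over samples of size $j+1$ gives $|L_f(j+1)-L_f(j)|\le\gamma/(j+1)+\gamma/N$. Hence

$$|L_f(j)-L_f(N)|\le\gamma|j-N|\left(\frac1{j+1}+\frac2N\right).$$

For $j$ Poisson with mean $N$ we have $\mathrm E[(j+1)^{-2}]\le2/N^2$. The Cauchy-Schwarz inequality then gives $|\mathcal L_f(N)-L_f(N)|\le4\gamma/\sqrt N$. □

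We turn to Lemma 6. Fix a token and a training sample. Their *pattern* records which of the token's $3n$ statistics vanish. Let $J$ be the highest level at which its gram has been seen, and $J_0\ge J$ the highest level at which its context has been seen. Either may be zero. Unfolding (1) gives

$$Q_n=\sum_{i=0}^J\pi_i,\qquad\pi_i=\frac{A_i}{Z_i}\prod_{i<l\le J_0}\frac{B_l}{Z_l},$$

where $A_0/Z_0$ means $1/|V|$. Let $u\in\mathbb R^d$, with $d\le3n$, list the logarithms of the nonzero statistics. We regard the loss $-\ln\sum_i\pi_i$ as a function $\varphi(u)$ on all of $\mathbb R^d$. It depends only on the pattern and on $|V|$.

Write $\partial_F\varphi$ for the derivative with respect to $\ln F$, and put $\sigma_j=\sum_{i\le\min(j,J)}\pi_i/Q_n$. Then

$$|\partial_{A_j}\varphi|=\pi_j/Q_n,\qquad|\partial_{B_j}\varphi|=\sigma_{j-1},\qquad|\partial_{Z_j}\varphi|=\sigma_j.\tag{8}$$

Each $\pi_i$ is a monomial with exponents in $\{0,\pm1\}$. Consequently

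$$|\partial_F\varphi|\le1,\qquad|\partial_F\varphi(u+v)|\le e^{2\|v\|_1}|\partial_F\varphi(u)|.\tag{9}$$

At the statistics of an actual sample, $1+|\varphi(u)|\le C\Lambda(|S|)$.

A few queries will reveal $u$ up to noise of a known distribution. The next lemma removes the effect of that noise on the mean. It uses a deconvolution kernel, as in Stefanski and Carroll (1990).

**Lemma 8** *Let $\xi\in\mathbb R^d$ have independent coordinates, each distributed as minus the logarithm of a sum of four independent standard exponentials. For each pattern and each $R\ge1$ there is a smooth real function $\tilde\varphi$ such that, for all $u$ and $v$,*

$$\begin{aligned}|\mathrm E[\tilde\varphi(u+\xi)]-\varphi(u)|&\le Ce^{-R}(1+|\varphi(u)|),\\ |\tilde\varphi(u+v)|&\le e^{CR}(1+|\varphi(u)|+\|v\|_1),\\ |\partial_F\tilde\varphi(u+v)|&\le e^{CR+2\|v\|_1}|\partial_F\varphi(u)|.\end{aligned}$$

**Proof:** See Appendix A. □

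We also need to know that a small statistic, although it may enter many predictions, matters to few of them.

**Lemma 9** *Fix a sample $S$ and one statistic $F$, of the form $A(g)$, $B(h)$ or $Z(h)$. For each token $x$ of $S$ with that gram or context, let $F_x$, $\varphi_x$ and $u_x$ be computed from $S$ with the document containing $x$ removed. Then*

$$\sum_{x:\,F_x>0}\frac{|\partial_F\varphi_x(u_x)|}{F_x}\le CH^C.$$

**Proof:** See Appendix B. □

**Proof of Lemma 6:** We first write each statistic as the total weight of a set of *keys*, with all weights in $[1/\kappa,\kappa]$. The *units* of a gram $g$ are the objects counted by $a=a(g)$, either tokens or extensions $vg$. Put all possible units in a fixed order, and let $\bar a=\min(a,\kappa)$. A statistic is a sum of terms $\alpha(a)$ of linear or bounded type, one for each of the grams involved that has been seen.

- For a term of linear type, the keys are the units. The first $\bar a$ receive weight $\alpha(\bar a)/\bar a$. The others receive the eventual slope of $\alpha$.
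- For a term of bounded type, the only key is $g$, with weight $\alpha(\bar a)$.

A key is present exactly when some single document supplies it. Its weight is determined by the first $\kappa$ present units of its gram.

We now use exponential clocks, as in Cohen's (1997) method of size estimation. The seed chooses a token $x$ of $z$ uniformly. For each of the $3n$ statistics of $x$, and in each of four rounds, it gives every possible key an independent standard exponential clock. In each round, take the $k_0$ present keys with the smallest clocks, or all of them if there are fewer. Record the least ratio of clock to weight among these keys. For each nonzero statistic $F$, let $Y_F$ be minus the logarithm of the sum of its four records. Define

$$f_\omega(S,z)=\tilde\varphi(Y).$$

In any order on keys or units, one query finds the first present member not yet found: list the documents of the pool by the earliest such member they supply. So the pattern and $Y$ are computed by at most $12n(1+\kappa)k_0$ queries. The law of $Y$ depends only on the multisets of weights, and hence not on the indexing.

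Let $Y^\circ$ be defined in the same way using all present keys. Its records are exponential with rate $F$, so $Y^\circ$ has the law of $u+\xi$. Also $|Y_F-Y_F^\circ|\le2\ln\kappa$. Lemma 8 now bounds the root mean squares of $\tilde\varphi(Y)$ and $\tilde\varphi(Y^\circ)$ by $e^{CR}\Lambda(|S|)$, for each token and uniformly in $k_0$. This proves (3).

Write $e_{(1)}<e_{(2)}<\cdots$ for the ordered clocks of one round. The two records differ only if $e_{(k_0+1)}\le\kappa^2e_{(1)}$. The successive spacings are independent exponentials, each with mean at least that of $e_{(1)}$. So this event has probability at most $(1-\kappa^{-2})^{k_0}$. Take $k_0=\lceil C'R\rceil$ with $C'$ sufficiently large. The Cauchy-Schwarz inequality gives $\mathrm E|\tilde\varphi(Y)-\tilde\varphi(Y^\circ)|\le e^{-R}\Lambda(|S|)$, and (2) follows from Lemma 8.

For (4), it suffices to sum over all tokens $x$ of $S$ the expected absolute change in $\tilde\varphi(Y)$ when $y$ is added to $S\setminus z$. Here $z$ is the document containing $x$. The pattern changes only if a gram or context of $x$ occurs in $y$ and, within $S$, only in $z$. There are at most $2nH$ grams and contexts in $y$, so this concerns at most $2nH^2$ tokens. Each contributes at most $2e^{CR}\Lambda(|S|)$.

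Consider any other token, and let $Y'$ be the new value of $Y$. Suppose a nonzero statistic $F$ has $\nu$ keys before $y$ is added and $\nu'\le\nu+H$ keys afterward. Call a key *touched* if it is new or its weight changes. At most $(\kappa+1)H$ keys are touched, and none is touched unless the gram or context of $F$ occurs in $y$. Let $\mathcal E_F$ be the event that, in some round, a touched key has one of the $k_0$ smallest of the $\nu'$ clocks. Outside this event $Y'_F=Y_F$, and

$$\Pr[\mathcal E_F]\le Ck_0H/F_x.$$

Now order the $\nu'$ clocks in each round, and define

$$\Theta_F=\kappa^2\max\left\{\nu\sum_{\text{rounds}}e_{(\nu'-\nu+1)},\ \Big(\nu\sum_{\text{rounds}}e_{(1)}\Big)^{-1}\right\}.$$

One of the first $\nu'-\nu+1$ keys is old, so both $Y_F$ and $Y'_F$ are within $\ln\Theta_F$ of $\ln F_x$. The first entry of the maximum is stochastically at most a sum of $4(H+1)$ standard exponentials. The second is distributed as $\nu'/\nu$ divided by a sum of four. Hence $\mathrm E[\Theta_F^3]\le CH^3$.

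Apply the derivative bound of Lemma 8 along the segment from $Y$ to $Y'$. This gives

$$|\tilde\varphi(Y')-\tilde\varphi(Y)|\le2e^{CR}\Big(\prod_{F}\Theta_F^3\Big)\sum_F\mathbf 1\{\mathcal E_F\}\,|\partial_F\varphi_x(u_x)|.$$

The events $\mathcal E_F$ depend only on the ranks of the clocks, which are independent of their ordered values. Different statistics use independent clocks. The expectation is therefore at most

$$e^{CR}H^C\sum_F|\partial_F\varphi_x(u_x)|/F_x,$$

where the sum is over the nonzero statistics of $x$ whose gram or context occurs in $y$. Over all tokens there are at most $3nH$ such statistics. Summing over $x$ and using Lemma 9 proves (4). □

The same rules give the result on power laws.

**Proof of Theorem 4:** For each integer $R\ge1$, let $\mathcal L_R$ be the Poisson curve of the rule in Lemma 6. On the right half-plane $\Lambda(t)$ is analytic, and its modulus is within a constant factor of $\Lambda(|t|)$. Consider $(\mathcal L_{R+1}-\mathcal L_R)/\Lambda$. By (2), its modulus is at most $Ce^{-R}$ on the positive axis. By (3) and (6), it is at most $e^{CR}$ for $|\arg t|\le\pi/4$.

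The three lines theorem, in the variable $\ln t$, bounds it by $Ce^{-R/2}$ for $|\arg t|\le\theta$, where $\theta>0$ depends only on $n$ and $\kappa$. Thus $\mathcal L_R$ converges locally uniformly in that sector to an analytic function of modulus at most $C\Lambda(|t|)$. By (2) the limit extends $\mathcal L$.

Next put $\zeta=\ln(t/m)$. The function $(\mathcal L-\psi)/\Lambda$ is bounded by $C$ on the half-strip $\operatorname{Re}\zeta>-1$, $|\operatorname{Im}\zeta|<\theta$. It is bounded by $C\epsilon$ on the segment $[-\ln2,0]$. In the half-strip slit along this segment, the harmonic measure of the segment is at least $c$ at the points of $(0,1]$. A chain of Harnack inequalities shows that it is at least $cT^{-C}$ at $\zeta=\ln T$. The two constants theorem completes the proof. □

## 6 CONCLUSIONS: LEAVE-ONE-OUT MINIMIZATION IN ADVANCE

McAllester and Schapire (2003) suggested selecting from a large family of learning algorithms by minimizing a leave-one-out estimate. Theorem 2 allows this selection to be made for a corpus that has not yet been collected. Let $\mathcal F$ be a finite family of regular smoothers with common $n$ and $\kappa$, and select the one with the smallest forecast. Under the hypotheses of Theorem 2, the union bound shows that with probability at least $1-\delta$ its expected loss after training on $Tm$ fresh documents exceeds the best in $\mathcal F$ by at most

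$$C\ln(m|V|)\left(m^{-c/T}+m^{-1/3}\sqrt{\ln(2|\mathcal F|/\delta)}\right).$$

The family may have $e^{\sqrt m}$ members. Proposition 1 shows that a learner with a short description of its model need not be predictable in this way. Regular smoothers memorize their data, and their progress can nevertheless be forecast.

The constants in our proofs are poor, and we make no claim about practical performance. We do not know the exact constant in the exponent $c/T$. The analysis also does not cover orders that grow with the corpus, or discounts re-estimated from the larger corpus. Both seem natural next steps.

## A PROOF OF LEMMA 8

We use the Gaussian-damped sinc kernel

$$K(v)=\frac{\sin2Rv}{\pi v}\,e^{-Rv^2/2}.$$

Fix a real $u$, and let $\chi(v)$ be the value of $\varphi$ when $v$ is added to one coordinate of $u$. For $|\operatorname{Im}v|\le1$, every $\pi_i$ has argument in $[-1,1]$. So $\chi$ is analytic there, with $|\chi'|\le1/\cos1$.

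In $\int\chi K$, move the contour to $\operatorname{Im}v=-1$ and split the sine into two exponentials. Then move the part containing $e^{2iRv}$ to $\operatorname{Im}v=1$. The pole at zero contributes $\chi(0)$. Each remaining integral has modulus at most $Ce^{R/2-2R}(1+|\varphi(u)|)$. Apply this to one coordinate at a time, using (9) and $\int|K(v)|(1+|v|)\,dv\le CR$. We obtain

$$\left|\int\varphi(u+v)\prod_iK(v_i)\,dv-\varphi(u)\right|\le CR^de^{-3R/2}(1+|\varphi(u)|).\tag{10}$$

The transform $\hat K(t)=\int K(v)e^{itv}dv$ is the convolution of the indicator of $[-2R,2R]$ with the centered normal density of variance $R$. It is entire, and $|\hat K(t)|\le C\hat K(\operatorname{Re}t)$ for $|\operatorname{Im}t|\le3$. A coordinate of $\xi$ has characteristic function $\Gamma(4-it)/6$. Define the real function $W$ by

$$\hat W(t)=6\hat K(t)/\Gamma(4-it).$$

This transform is also entire. Stirling's formula gives $|1/\Gamma(4-it)|\le Ce^{2|\operatorname{Re}t|}$ in the same strip. So the integral of $|\hat W|$ along any horizontal line in the strip is at most $e^{CR}$. Moving the inversion contour to $\operatorname{Im}t=\pm3$ gives $|W(v)|\le e^{CR-3|v|}$.

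Set $\tilde\varphi(u)=\int\varphi(u+v)\prod_iW(v_i)\,dv$. The convolution of $W$ with the density of a coordinate of $\xi$ is $K$, so (10) gives the first claim. The other two follow from (9) and the bound on $W$. □

## B PROOF OF LEMMA 9

In this appendix, $A$, $B$, $Z$ and $Q_j$ are computed from the full sample $S$. Call a gram of $S$ *shared* if it occurs in at least two documents, and *private* otherwise. A private gram has at most $H$ tokens. For a token $x$, let $J(x)$ be the highest level at which its gram is shared, or zero if there is none. This is the value of $J$ after its document is removed. For a gram $g=hw$ of $S$ at level $j$, put

$$r(g)=\frac{B(h)\,Q_{j-1}(g)}{Z(h)\,Q_j(g)}\le1,$$

where $Q_{j-1}(g)$ ignores the first word of $g$. Write $g_l(x)$ for the gram of $x$ at level $l$, and define

$$s_j(x)=\prod_{j<l\le J(x)}r(g_l(x)),\qquad\mu(g)=\sum_{x:\,g_j(x)=g}s_j(x).$$

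**Lemma 10** *For every gram $g=hw$ of $S$ at level $j$, we have $\mu(g)\le CH\,Z(h)\,Q_j(g)$.*

**Proof:** We use downward induction on $j$. Note that $Z(h)Q_j(g)\ge A(g)\ge a(g)/\kappa$, and that $\mu(g)$ is at most the raw count of $g$. This settles the claim if $g$ is private or if level $j$ uses raw counts. In particular it settles $j=n$.

Otherwise, split the tokens of $g$ according to their extensions $vg$. There are $a(g)$ extensions, so the private ones contribute at most $Ha(g)$. A shared extension contributes $\mu(vg)r(vg)$, which by induction is at most $CH\,B(vh)Q_j(g)$. The third condition of regularity gives

$$\sum_vB(vh)\le\kappa\sum_{w'}a(hw')\le\kappa^2Z(h).$$

Adding the two contributions proves the claim. □

Removing a document removes at most $H$ keys from a statistic. A statistic that remains nonzero therefore changes by a factor of at most $\kappa^2(H+1)$ in either direction. This applies to all statistics of $x$ at levels up to $J(x)$. By (1), the corresponding values $Q_l$ change by factors of at most $CH^C$.

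After the removal, $\sigma_j$ is given by the product defining $s_j(x)$, computed from the reduced sample. For $1\le j\le J(x)$, the share $\pi_j/Q_n$ is $\sigma_j$ times the reduced-sample value of $A_j/(Z_jQ_j)$. By (8), the sum in Lemma 9 is thus at most $CH^C$ times the following quantity.

For $F=A(g)$ it is

$$\frac{\mu(g)}{Z(h)Q_j(g)}\le CH.$$

For $F=Z(h)$ it is

$$\frac1{Z(h)}\sum_w\mu(hw)\le CH\sum_wQ_j(hw)\le CH.$$

For $F=B(h)$ it is $\sum_xs_{j-1}(x)/B(h)$, summed over the tokens with context $h$. At most $\kappa B(h)$ grams of $S$ have this context, so the private ones contribute at most $\kappa H$. The shared ones contribute at most

$$\frac1{B(h)}\sum_w\mu(hw)r(hw)\le CH\sum_wQ_{j-1}(hw)\le CH.$$

This proves Lemma 9. □

## C PROOF OF THEOREM 3

Draw a word $w$ from a distribution $(P_w)$, and let the document be the single n-gram $(w,\dots,w)$. Let $\bar M=\sum_wP_w(1-P_w)^N$ be the expected missing mass.

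If the test word has been seen, its context at level $n$ has only one successor, so $Q_n\ge A_n/Z_n\ge\kappa^{-2}$. Otherwise $Q_n=B_1/(Z_1|V|)$. In that case $1\le Z_1/B_1\le\kappa^2N/\nu$, where $\nu$ is the number of distinct training words. Among $N+1$ draws, the number of singletons is at most the number of distinct words. Exchangeability therefore gives $\mathrm E[\mathbf 1\{w\text{ unseen}\}N/\nu]\le2$. It follows that

$$0\le L(N)-\bar M\ln|V|\le C.\tag{11}$$

We now show that $\bar M$ is hard to forecast. We use the method of two priors, as Polyanskiy and Wu (2019) do for unseen species, and give an explicit construction for completeness.

Let $\psi_t(x)=(t/x)\mathsf J_2(2\sqrt{tx})$, where $\mathsf J_2$ is the Bessel function. For $t=1,2$ this is bounded near zero and is $O(x^{-5/4})$ at infinity, so it is integrable. Integrating its power series shows that its Laplace transform is $z(e^{-t/z}-1)+t$. The finite signed measure $\delta_0-(\psi_2-\psi_1)\,dx$ thus has transform $\int_1^2e^{-t/z}dt$.

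Put $b=8\ln m$, change variables to $\lambda=x/b$, and multiply the measure by $e^{-\lambda}$. The transform becomes

$$\Delta(z)=\int_1^2e^{-bt/(z+1)}\,dt,\qquad\operatorname{Re}z>-1.$$

After subtracting $\Delta(0)\delta_0$, we have a measure of total mass zero whose variation and first absolute moment are bounded by absolute constants. Multiply it by a small constant $c_0\le1$. Complete its positive and negative parts to probability measures by adding equal atoms at zero.

The Poisson mixtures of these two measures differ by a sequence with generating function $c_0(\Delta(1-\zeta)-\Delta(0))$. On $|\zeta|=3/2$ we have $\operatorname{Re}(1/(2-\zeta))\ge1/4$, so this function has modulus at most $2/m^2$. By Cauchy's estimate the mixtures are within $6/m^2$ in $\ell_1$.

Translate both measures by $1/m$, and call the results $\Pi_1$ and $\Pi_0$. Translation adds an independent Poisson variable to each mixture, so it does not increase their distance. Write $\hat\Pi_i$ for the Laplace transforms. For $128\le T\le m$,

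$$\hat\Pi_1(T/2)-\hat\Pi_0(T/2)\ge c_0e^{-1/2}\big(m^{-32/T}-m^{-8}\big)\ge c\,m^{-32/T}.\tag{12}$$

Under hypothesis $i$, draw weights from a Poisson process with intensity $2m\,\Pi_i(d\lambda)/\lambda$. Their expected number is at most $2m^2$. So with probability $1-o(1)$ they can be assigned to distinct, uniformly chosen words of $V$. Let $P_w$ be proportional to the weight $\lambda_w$. If there are too many weights, or none, define $P$ arbitrarily.

The sums $\sum_w\lambda_w$ and $\sum_w\lambda_we^{-T\lambda_w/2}$ have means $2m$ and $2m\hat\Pi_i(T/2)$, and variances $O(m)$. We also have $|(1-p)^N-e^{-Np}|\le1/N$ for $p\in[0,1]$, and $|e^{-sx}-e^{-x}|\le|\ln s|$ for $s>0$ and $x\ge0$. Chebyshev's inequality then gives, with probability at least $0.95$,

$$|\bar M-\hat\Pi_i(T/2)|\le C/\sqrt m.\tag{13}$$

Give each word an independent Poisson count with mean $\lambda_w$, and list the occurrences in random order. With probability $1-o(1)$ there are at least $m$ of them, and the first $m$ then form a sample from $P$. By symmetry, the list can be generated from the numbers of words having each count $j\ge1$, without knowing the hypothesis. These numbers are independent Poisson variables with means

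$$\frac{2m}j\int e^{-\lambda}\frac{\lambda^{j-1}}{(j-1)!}\,\Pi_i(d\lambda).$$

The two sequences of means differ by at most $12/m$ in $\ell_1$. Hence the two laws of the sample are at total variation distance $o(1)$.

By (11), (12) and (13), the values of $L(N)$ under the two hypotheses lie, each with probability at least $0.95$, in fixed intervals separated by at least $c\,m^{-32/T}\ln|V|-C$. If this quantity is not positive there is nothing to prove. Otherwise, comparing a forecast with the midpoint of the gap gives a test, which errs with probability at least $1/2-o(1)$ under one of the hypotheses. Under that hypothesis the forecast errs by at least half the gap with probability at least $0.45-o(1)$. This exceeds $1/3$ because $m\ge T\ge C$. The same must then hold for some fixed $P$. □
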